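# What an exact SVM step buys in splitting methods for the doubly regularized SVM

Claude

*Autonomous unpublished manuscript*

*Keywords:* Feature selection; DrSVM; ADMM; Iteration complexity

**Abstract.** The doubly regularized support vector machine (DrSVM) can be trained by ADMM in two ways. One splits off the hinge loss and has cheap steps. The other, ISVM2, solves a complete SVM at every iteration. We ask what this extra work buys. For every dataset and penalty we determine, up to absolute constants, the number of iterations that ISVM2 needs to halve its error. Against a splitting that uses no SVM solver, the exact step never loses more than a constant factor. It gains at most the order of the condition number of the data, and this gain is attained. For general convex problems, in contrast, the exact step can square the iteration count, and it can do no worse. On the Gaussian model used to test ISVM2, the gain is bounded by a constant.

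## 1. Introduction

We consider the training of a sparse linear classifier from instances $x_1,\dots,x_n\in\mathbb R^p$ with labels $y_i\in\{-1,1\}$, both labels being present. Let $X\ne0$ have rows $x_i^T$, and put $Z=\mathrm{diag}(y)X$ and $H(\xi)=\sum_i[1-\xi_i]_+$. The DrSVM of Wang et al. [1] is

$$\min_{w,b}\ H(Zw+by)+\frac{\lambda_2}{2}\|w\|_2^2+\lambda_1\|w\|_1,\qquad \lambda_1,\lambda_2>0. \tag{1}$$

Ye et al. [2] applied the alternating direction method of multipliers (ADMM) to (1), with the augmented Lagrangian

$$\begin{aligned}&H(\xi)+\frac{\lambda_2}{2}\|w\|_2^2+\lambda_1\|u\|_1+\mu^T(w-u)+\frac{\rho_2}{2}\|w-u\|_2^2\\&\qquad-a^T(Zw+by-\xi)+\frac{\rho_1}{2}\|Zw+by-\xi\|_2^2.\end{aligned} \tag{2}$$

Their method, ADMM-DrSVM, alternates between $(w,b)$ and $(u,\xi)$. Liu et al. [3] kept only the constraint $w=u$, so that each iteration of their ISVM2 solves an SVM. In their experiments ADMM-DrSVM takes between two and five times as many iterations as ISVM2. They proved that ISVM2 converges but did not bound its iteration count.

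This raises a question that seems not to have been studied. *How many iterations can the exact SVM step save, and can it ever cost iterations?* An answer requires upper and lower bounds on the same dataset.

Known rates do not supply these. The linear rates of Giselsson and Boyd [4] and of Davis and Yin [5] need a smooth term, and neither block of ISVM2 is smooth. For piecewise quadratic problems, an error bound with constant $E$ gives $O(E^2)$ iterations per halving of the error [6,7]. For ISVM2 this turns out to be the square of the true count. Restarts improve such bounds [8–10], but they change the algorithm. The closest work is that of Demanet and Zhang [11]. They showed that an $\ell_2$ term and a tuned penalty remove the square for basis pursuit, in the asymptotic regime after the support has been identified.

We find the global iteration count of ISVM2 on every dataset and use it to answer the question. The main tool is an inequality between two different times of one run, which ties the last iterate to the averaged iterate. We also show that, for general convex problems, additional splitting can give a square-root speed-up and no more. This is analogous to the lifting of Markov chains [12], which França and Bento [13] related to the speed-up of distributed ADMM over gradient descent.

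Section 2 states the comparison theorems, Section 3 evaluates them on two families of data, and Section 4 concludes.

## 2. Algorithms and convergence analysis

Throughout, $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. The norm of a matrix is its spectral norm.

### 2.1. Three splittings of DrSVM

We absorb the ADMM penalties into the inner product. For closed proper convex functions $F,G$ on a Euclidean space, ADMM then reads

$$\begin{aligned}&U^k=\mathrm{prox}_G(S^k),&&V^k=S^k-U^k,\\&W^k=\mathrm{prox}_F(U^k-V^k),&&S^{k+1}=W^k+V^k.\end{aligned} \tag{3}$$

Here $V^k$ is the scaled multiplier, and the map $S^k\mapsto S^{k+1}$ is firmly nonexpansive [14]. Let $\mathcal W$ be the set of minimizers of $\Phi=F+G$, and $\mathcal V$ that of $\Psi(V)=F^*(-V)+G^*(V)$. The set of fixed points, when nonempty, is $\mathcal S=\mathcal W+\mathcal V$ [6, Proposition 1]. It is nonempty for (1) by quadratic programming duality.

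Let $\delta$ denote the indicator of a constraint, and put

$$\mathcal A=\{a\in[0,1]^n:y^Ta=0\},\qquad h(\xi)=\min_bH(\xi+by)=\max_{a\in\mathcal A}a^T(\mathbf 1-\xi).$$

**Algorithm 1 (ISVM2).** Run (3) with squared norm $\rho\|w\|_2^2$ and
$$F(w)=\tfrac{\lambda_2}{2}\|w\|_2^2+h(Zw),\qquad G(u)=\lambda_1\|u\|_1.$$

**Algorithm 2 (ADMM-DrSVM).** Run (3) with squared norm $\rho_2\|w\|_2^2+\rho_1\|\xi\|_2^2$ and
$$F(w,\xi)=\tfrac{\lambda_2}{2}\|w\|_2^2+\delta(\xi-Zw\in\mathbb Ry),\qquad G(u,\xi)=\lambda_1\|u\|_1+H(\xi).$$

**Algorithm 3.** Run (3) with the norm of Algorithm 2 and
$$F(w,\xi)=\tfrac{\lambda_2}{2}\|w\|_2^2+\delta(\xi=Zw),\qquad G(u,\xi)=\lambda_1\|u\|_1+h(\xi).$$

Algorithm 3 is ADMM on the same Lagrangian (2), with $b$ updated in the second block. We write $V=\mu/\rho$ in Algorithm 1, and $V=V(a,\mu)=(\mu/\rho_2,-a/\rho_1)$ in the other two.

### 2.2. Computational cost analysis

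For $p\ge n$, an iteration of Algorithm 1 costs $O(np)$ plus one SVM dual problem. The linear systems of Algorithms 2 and 3 cost $O(np)$ after one factorization, by the matrix inversion lemma [15]. The proximal step for $h$ is a projection onto $\mathcal A$, which costs $O(n)$ [16]. Any advantage of the SVM step must therefore come from the number of iterations.

The *halving time* is the least integer $N\ge1$ such that

$$\mathrm{dist}(S^N,\mathcal S)\le\tfrac12\,\mathrm{dist}(S^0,\mathcal S)$$

for every $S^0$. Thus $N\lceil\log_2(1/\varepsilon)\rceil$ iterations reduce the error by a factor $\varepsilon$. The *local halving time* requires the inequality only in some neighborhood of $\mathcal S$.

We denote the three halving times by $N_1(\rho)$, $N_2(\rho_1,\rho_2)$ and $N_3(\rho_1,\rho_2)$, with a superscript "loc" for the local versions. When the arguments are omitted, the minimum over all penalties is meant.

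### 2.3. Convergence analysis

Let $(w^*,b^*)$ solve (1), with value $\Phi^*$ and margins $\xi^*=Zw^*+b^*y$. Call $(a,\mu)$ *feasible* if $a\in\mathcal A$ and $\|\mu\|_\infty\le\lambda_1$. Its dual gap is

$$\Gamma(a,\mu)=\Phi^*-\mathbf 1^Ta+\frac{\|Z^Ta-\mu\|_2^2}{2\lambda_2}=\Lambda(a,\mu)+\frac{\|e(a,\mu)\|_2^2}{2\lambda_2}, \tag{4}$$

where

$$\begin{aligned}e(a,\mu)&=Z^Ta-\mu-\lambda_2w^*,\\ \Lambda(a,\mu)&=\big[H(\xi^*)-a^T(\mathbf 1-\xi^*)\big]+\big[\lambda_1\|w^*\|_1-\mu^Tw^*\big]\ge0.\end{aligned}$$

The optimal pairs are those with $\Gamma=0$. Let $d_a$ and $d_\mu$ be the Euclidean distances to the nearest optimal $a$ and the nearest optimal $\mu$. Define $\kappa_a,\kappa_\mu$ as the least constants such that

$$d_a\le\kappa_a\sqrt{2\lambda_2\Gamma},\qquad d_\mu\le\kappa_\mu\sqrt{2\lambda_2\Gamma}$$

for all feasible pairs. By Hoffman's bound [17], the distance to a nonempty polyhedron is at most a multiple of the violation of its constraints. Since the feasible set is bounded, (4) shows that both constants are finite. Finally, let

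$$\sigma=\min\{\|Z^Ta\|_2:\ y^Ta=0,\ \|a\|_2=1\}.$$

This is positive exactly when the instances are affinely independent, as is typical for $p\ge n$.

**Theorem 1.** *For every dataset and all penalties,*

$$N_1(\rho)\asymp1+\frac{\rho}{\lambda_2}+\frac{\lambda_2\kappa_\mu^2}{\rho},\qquad N_1(\rho_2)\le C\,N_3(\rho_1,\rho_2).$$

*The tuned counts are $N_1\asymp1+\kappa_\mu$ and $N_3\asymp1+\|X\|\kappa_a$, and the latter order is attained with $\rho_1=\rho_2/\|X\|^2$. If $\sigma>0$, then*

$$c\,N_1\le N_3\le C\,\frac{\|X\|}{\sigma}\,N_1 .$$

Algorithm 2 has infinite global halving time, because a very distant intercept returns slowly (see A.2). We therefore compare it with ISVM2 locally.

**Theorem 2.** *Suppose that $\sigma>0$, that the optimal pair $(a^*,\mu^*)$ is unique, and that $\mathcal M=\{i:0<a_i^*<1\}$ has $m\ge1$ elements. Let $\bar x$ be the mean of the instances in $\mathcal M$. Let $L$ be the norm of the matrix with rows $(x_i-\bar x)^T$, $i\notin\mathcal M$, with $L=0$ if $m=n$. Then*

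$$c\,N_1^{\rm loc}\le N_2^{\rm loc}\le C\Big[\Big(1+\frac L\sigma\Big)N_1^{\rm loc}+\frac nm\Big].$$

Near the solution, the exact step thus pays only for the instances that are not free support vectors. If there are none, its gain is bounded however badly the data are conditioned.

One might expect that treating two terms together can never hurt ADMM. This is false in general.

**Theorem 3.** *In Algorithms 1 and 3, replace the $\ell_2$ and $\ell_1$ terms by closed proper convex functions $\phi$ and $g$. Let $h$ be any finite convex function and $Z$ any matrix. If Algorithm 1 has a fixed point, then*

$$N_1(\rho_2)\le6\,N_3(\rho_1,\rho_2)^2 .$$

*For every $\theta\in(0,1]$ there is such a problem in three variables with $N_3\le C/\theta$ and $N_1\ge1/\theta^2$.*

The example has $h\equiv0$, so the speed-up comes from splitting off the zero function. All proofs are in Appendix A.

## 3. Evaluation on two families of data

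We now evaluate the iteration counts analytically in two cases.

### 3.1. Simulation data

In the model of [3, Section 3.1], the instances are independent Gaussian vectors given the labels. The first ten features of $x_i$ have mean $y_i$, unit variance and a common correlation. The other features are independent standard normal variables.

**Theorem 4.** *There is an absolute constant $C_0$ such that, for $p\ge C_0n$, the following holds with probability at least $1-C_0/p$, simultaneously for all $\lambda_1,\lambda_2>0$. First, $N_1\asymp N_3$. Second, if the solution has zero hinge loss and $s\ge C_0n\log^2p$ nonzero coefficients, then*

$$N_1\asymp N_3\asymp\sqrt{\frac ps},\qquad N_1(\rho)\asymp\frac{\rho}{\lambda_2}+\frac{\lambda_2}{\rho}\cdot\frac ps\quad\text{for }\rho\ge\lambda_2.$$

These data are separable, so the hinge loss vanishes once $\lambda_1$ and $\lambda_2$ are multiplied by a small enough common factor.

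In the range of the theorem, the tuned count stays bounded as $p$ grows exactly when a fraction of the features bounded away from zero is kept. This is consistent with the small counts in [3, Table 4], where ISVM2 keeps more than 90% of the features.

### 3.2. An ill-conditioned dataset

The factors $\|X\|/\sigma$ and $L/\sigma$ in Theorems 1 and 2 cannot be improved.

**Theorem 5.** *For $t\ge1$, take $x_1=-x_2=(1,1)^T$, $x_3=(2+t,2-t)^T$, $y=(1,-1,1)^T$, $\lambda_1=1/2$ and $\lambda_2=1$. Then Theorem 2 applies with $m=2$, and*

$$\|X\|/\sigma\asymp L/\sigma\asymp t,\qquad N_1\le C,\qquad \min\{N_2^{\rm loc},N_3^{\rm loc}\}\ge t/6 .$$

## 4. Conclusion

The exact SVM step removes the effect of ill-conditioning among the instances, and for DrSVM it never costs more than a constant factor in iterations. It does not remove the cost of selecting few features out of many, which is the same for both splittings on the Gaussian model.

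Our lower bounds concern the worst starting point, and a particular run may be faster. We have not optimized the constants or determined whether the term $n/m$ in Theorem 2 is needed.

## Appendix A

### A.1. Two lemmas

Norms without a subscript, conjugates and subgradients of $F$ and $G$ refer to the inner product of (3). Put $R^k=W^k-U^k=S^{k+1}-S^k$. By firm nonexpansiveness, $\|R^k\|$ is nonincreasing, and every $S^*\in\mathcal S$ satisfies

$$\|S^{k+1}-S^*\|^2\le\|S^k-S^*\|^2-\|R^k\|^2. \tag{5}$$

When $\mathcal W=\{W^*\}$, define

$$D(V,V')=\big[G(W^*)+G^*(V)-\langle W^*,V\rangle\big]+\big[F(W^*)+F^*(-V')+\langle W^*,V'\rangle\big].$$

Both brackets are convex and nonnegative, and $D(V,V)=\Psi(V)-\min\Psi$.

**Lemma 1.** *Suppose $\mathcal W=\{W^*\}$. Let $S^*=W^*+V^*$ be the fixed point nearest to $S^0$, and let $d=\|S^0-S^*\|$. Assume that, for some $T\ge1$,*

*(i) $\|W^k-W^*\|^2\le T\big(\|S^k-S^*\|^2-\|S^{k+1}-S^*\|^2\big)$ for all $k$;*

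*(ii) $\mathrm{dist}(V,\mathcal V)^2\le T\,D(V,V')+T^2\|V-V'\|^2$ whenever $V,V'$ are within distance $d$ of $V^*$.*

*Then $\mathrm{dist}(S^K,\mathcal S)\le0.8\,d$ for every $K\ge1600\,T$.*

**Proof.** Replace $F$ by $F(W^*+\cdot)-F(W^*)+\langle V^*,\cdot\rangle$ and $G$ by $G(W^*+\cdot)-G(W^*)-\langle V^*,\cdot\rangle$. This only translates the iterates. Now $W^*=V^*=0$ and $\mathcal S=\mathcal V$. The functions $F,G,F^*,G^*$ are nonnegative, and $D(V,V')=G^*(V)+F^*(-V')$.

We have $V^k\in\partial G(U^k)$ and $-(V^k+R^k)\in\partial F(W^k)$. Put $P_i=F(W^i)+G(U^i)$ and $D_j=D(V^j,V^j+R^j)$. The Fenchel–Young inequality gives, for all $i,j$,

$$P_i+D_j\ge\langle U^i,V^j\rangle-\langle W^i,V^j+R^j\rangle=-\langle R^i,V^j\rangle-\langle W^i,R^j\rangle. \tag{6}$$

Equality holds for $i=j$, where the right side is $-\langle R^i,S^{i+1}\rangle$. Hence

$$\|S^i\|^2-\|S^{i+1}\|^2=2(P_i+D_i)+\|R^i\|^2. \tag{7}$$

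With $\Delta=d^2-\|S^K\|^2$, it follows that $\sum_{i<K}(P_i+D_i)\le\Delta/2$.

Sum (6) over $0\le j<i<K$. The first term on the right telescopes in $i$ and the second in $j$. Substituting $V^j=S^{j+1}-W^j$, we obtain

$$\frac{K\Delta}{2}\ge\sum_{j<K}\langle S^{j+1}-S^K,S^{j+1}\rangle-\sum_{j<K}\langle W^j,S^{j+1}-S^K+S^j-S^0\rangle .$$

Since $\|S^{j+1}\|\ge\|S^K\|$, the $j$th term of the first sum is at least $\frac12\|S^{j+1}-S^K\|^2$. By (i), the mean of the $\|W^j\|$ is at most $\omega=d\sqrt{T/K}$. Let $\bar W,\bar V,\bar R$ denote means over $j<K$, so that the mean of the $S^{j+1}$ is $\bar W+\bar V$. Convexity and $\|S^j\|\le d$ give

$$\|S^K-\bar W-\bar V\|^2\le\Delta+8d\omega. \tag{8}$$

The average is handled as in the analysis of restarts [8,9]. We have $\|\bar R\|\le2d/K$ and, by convexity, $D(\bar V,\bar V+\bar R)\le d^2/(2K)$. Both $V^j$ and $V^j+R^j=-(I-\mathrm{prox}_F)(2U^j-S^j)$ are nonexpansive functions of $S^j$ that vanish at $0$, so their norms are at most $d$. Thus (ii) gives

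$$\mathrm{dist}(\bar V,\mathcal V)^2\le\omega^2(1/2+4T/K)\le\omega^2.$$

Write $d_K=\mathrm{dist}(S^K,\mathcal S)$. Since $\Delta\le d^2-d_K^2$ and $\|\bar W\|\le\omega\le d/40$, inequality (8) yields

$$d_K\le\sqrt{1.2\,d^2-d_K^2}+0.05\,d .$$

This is impossible if $d_K>0.8\,d$. ∎

Four applications of Lemma 1 halve the distance. We mostly use it as follows. Suppose that $F$ is $\alpha^{-1}$-strongly convex and that

$$\mathrm{dist}(V,\mathcal V)^2\le2\beta\,(\Psi(V)-\min\Psi). \tag{9}$$

Then $2P_k\ge\|W^k-W^*\|^2/\alpha$, so (7) gives (i) for $T\ge\alpha$. A nonnegative convex function $f$ with $\alpha$-Lipschitz gradient satisfies $\|\nabla f\|^2\le2\alpha f$, and therefore $f(V)\le2f(V')+\alpha\|V-V'\|^2$. Applied to the second bracket of $D$, this gives

$$D(V,V)\le2D(V,V')+\alpha\|V-V'\|^2.$$

Hence (i) and (ii) hold with $T=1+\alpha+4\beta$, and

$$N\le C(1+\alpha+\beta). \tag{10}$$

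If the fixed point is unique and (9) holds only near $V^*$, then (10) holds for the local halving time.

**Lemma 2.** *Let the halving time $N$ be finite. If $V\in\partial G(U)$ and $-V'\in\partial F(W)$, then*

$$\max\{\mathrm{dist}(U,\mathcal W),\mathrm{dist}(V,\mathcal V)\}\le2N\big(\|W-U\|+\|V-V'\|\big). \tag{11}$$

*If $G$ is finite, then $\mathrm{dist}(\cdot,\mathcal W)^2\le8N(\Phi-\min\Phi)$. If $F^*$ is finite, then (9) holds with $\beta=4N$. Inequality (11) also holds for the local halving time when $U+V$ is close enough to $\mathcal S$.*

**Proof.** Since $\|S^N-S^0\|\le N\|R^0\|$, halving implies

$$\mathrm{dist}(S^0,\mathcal S)\le2N\|R^0\|. \tag{12}$$

Take $S^0=U+V$, so that $U^0=U$ and $V^0=V$. The maps $\mathrm{prox}_G$ and $I-\mathrm{prox}_G$ are nonexpansive and send $\mathcal S$ into $\mathcal W$ and $\mathcal V$, respectively. So the left side of (11) is at most $\mathrm{dist}(S^0,\mathcal S)$. Moreover,

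$$\|R^0\|\le\|V-V'\|+\|\mathrm{prox}_F(U-V')-U\|.$$

The last norm is at most $\|U-W\|$, because $I-\mathrm{prox}_F$ is nonexpansive and maps $W-V'$ to $-V'$. This proves (11).

The passage to quadratic growth is standard [18]. If $G$ is finite, then $\partial\Phi=\partial F+\partial G$, and (11) with $W=U$ gives $\mathrm{dist}(U,\mathcal W)\le2N\,\mathrm{dist}(0,\partial\Phi(U))$. For any $Q$, apply this at $U=\mathrm{prox}_{2N\Phi}(Q)$. We get $\mathrm{dist}(Q,\mathcal W)\le2\|Q-U\|$, while $\Phi(Q)-\Phi(U)\ge\|Q-U\|^2/(2N)$. The argument for $\Psi$ is the same, with $V'=V$. ∎

### A.2. Proof of Theorem 1

Computing the conjugates shows that $\Psi-\min\Psi$ equals $\min_{a\in\mathcal A}\Gamma(a,\mu)$ for Algorithm 1 and $\Gamma(a,\mu)$ for Algorithms 2 and 3. It is infinite at infeasible points. The function $F$ is $\alpha^{-1}$-strongly convex, with

$$\alpha=\rho/\lambda_2\ \text{ for Algorithm 1},\qquad \alpha=(\rho_2+\rho_1\|X\|^2)/\lambda_2\ \text{ for Algorithm 3}.$$

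Let $w$ tend to infinity along a top right singular vector of $X$. The hinge and $\ell_1$ terms grow at most linearly, so the growth bound for $\Phi$ in Lemma 2 gives $\alpha\le4N$. Let $\beta$ be the best constant in (9). Lemma 2 also gives $\beta\le4N$. With (10), both algorithms satisfy

$$N\asymp1+\alpha+\beta .$$

For Algorithm 2, $\Phi$ grows only linearly along $(0,y)$ while $\mathcal W$ is bounded. Lemma 2 then shows $N_2=\infty$, as stated in Section 2.3.

For Algorithm 1 we have $\beta=\lambda_2\kappa_\mu^2/\rho$, which gives the formulas for $N_1(\rho)$ and $N_1$. For Algorithm 3 we have $\mathrm{dist}(V,\mathcal V)^2\ge d_\mu^2/\rho_2+d_a^2/\rho_1$, so

$$\beta\ge\lambda_2\max\{\kappa_\mu^2/\rho_2,\ \kappa_a^2/\rho_1\}.$$

Therefore $N_3(\rho_1,\rho_2)\ge cN_1(\rho_2)$. Since $\alpha\beta\ge\|X\|^2\kappa_a^2$, we also get $N_3\ge c(1+\|X\|\kappa_a)$.

For the upper bounds, note that every optimal pair $(a^*,\mu^*)$ satisfies

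$$Z^T(a-a^*)-(\mu-\mu^*)=e(a,\mu),\qquad\|e(a,\mu)\|_2\le\sqrt{2\lambda_2\Gamma(a,\mu)}. \tag{13}$$

Put $\tau=1+\|X\|\kappa_a$ and choose the optimal pair with $a^*$ nearest to $a$. Both $\|X\|\|a-a^*\|_2$ and $\|\mu-\mu^*\|_2$ are then at most $\tau\sqrt{2\lambda_2\Gamma}$. With $\rho_2=\lambda_2\tau$ and $\rho_1=\rho_2/\|X\|^2$, we get $\alpha=2\tau$ and $\beta\le2\tau$. Hence $N_3\le C\tau$.

Choosing instead $\mu^*$ nearest to $\mu$ in (13) gives $\sigma\kappa_a\le1+\kappa_\mu$. Since $\sigma\le\|X\|$, the last assertion follows. ∎

### A.3. Proof of Theorem 2

From $\Lambda(a^*,\mu^*)=0$ we get $\xi_i^*=1$ on $\mathcal M$. This determines $b^*$, so both algorithms have a unique fixed point. Let

$$\kappa_0=\limsup\frac{\|\mu-\mu^*\|_2}{\sqrt{2\lambda_2\Gamma(a,\mu)}}$$

as feasible pairs $(a,\mu)\ne(a^*,\mu^*)$ tend to $(a^*,\mu^*)$.

*Lower bounds.* Suppose $\kappa_0>0$ and take a sequence attaining the limit superior. Along it, $\Lambda\le\Gamma=O(\|\mu-\mu^*\|_2^2)$. By Hoffman's bound, projecting onto the face $\{\Lambda=0\}$ of the feasible set moves each point by $O(\|\mu-\mu^*\|_2^2)$. We may therefore assume that $\Lambda=0$ and $\liminf\|\mu-\mu^*\|_2/\|e\|_2\ge\kappa_0$.

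For either algorithm, let $V$ correspond to $(a,\mu)$ and $V'$ to $(a,\mu+e)$. Then $V\in\partial G(W^*)$ and $-V'\in\partial F(W^*)$. Inequality (11) gives $\|\mu-\mu^*\|_2\le2N^{\rm loc}\|e\|_2$. So both local halving times are at least $\max\{1,\kappa_0/2\}$, for all penalties.

*Upper bound for Algorithm 1.* As $\mu\to\mu^*$, the minimizers of $\Gamma(\cdot,\mu)$ over $\mathcal A$ tend to $a^*$, by compactness and uniqueness. So (9) holds locally with $\beta=\lambda_2(1+\kappa_0)^2/\rho$. With (10) and the lower bound, this gives $N_1^{\rm loc}\asymp1+\kappa_0$, and the first inequality of the theorem follows.

*Upper bound for Algorithm 2.* Translating all instances changes neither algorithm, so assume $\bar x=0$. Then $Z_{\mathcal M}^Ty_{\mathcal M}=0$ and $\|Z_{\mathcal N}\|=L$, where $\mathcal N$ is the complement of $\mathcal M$ and subscripts select rows. Set

$$\tau=(1+L/\sigma)(\kappa_0+2),\qquad\rho_2=\lambda_2\tau,\qquad\rho_1=\rho_2/(L+\sigma)^2 .$$

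We verify the hypotheses of Lemma 1 near the fixed point with $T=16\tau+2n/m$.

For (i), the multipliers $a_i$ with $i\in\mathcal M$ stay in $(0,1)$, so the $\xi$-part of $U^k$ equals $\xi^*$ on $\mathcal M$. Write $W^k-W^*=(\tilde w,Z\tilde w+\tilde by)$, and let $r$ be the $\xi$-part of $R^k$. Then $(Z\tilde w+\tilde by)_{\mathcal M}=r_{\mathcal M}$. Multiplying by $y_{\mathcal M}^T$ gives $|\tilde b|\le\|r\|_2/\sqrt m$. Consequently,

$$\begin{aligned}\|W^k-W^*\|^2&\le\rho_2\|\tilde w\|_2^2+\rho_1\big(\|r\|_2^2+2L^2\|\tilde w\|_2^2+2(n-m)\tilde b^2\big)\\&\le3\rho_2\|\tilde w\|_2^2+(2n/m)\|R^k\|^2 .\end{aligned}$$

Since $2P_k\ge\lambda_2\|\tilde w\|_2^2$, identity (7) gives (i).

For (ii), let $V=V(a,\mu)$ and $V'=V(a',\mu')$, with $D=D(V,V')$ finite. Then $a\in[0,1]^n$, $\|\mu\|_\infty\le\lambda_1$, $y^Ta'=0$, and

$$D=\Lambda(a,\mu)+\|e(a',\mu')\|_2^2/(2\lambda_2).$$

Define $a''$ by

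$$a''_{\mathcal N}=a_{\mathcal N},\qquad a''_{\mathcal M}=a'_{\mathcal M}+\frac{y_{\mathcal N}^T(a'-a)_{\mathcal N}}{m}\,y_{\mathcal M}.$$

Near the solution, $a''\in\mathcal A$. Also $\Lambda(a'',\mu)=\Lambda(a,\mu)$, $\|a''-a\|_2\le\sqrt{n/m}\,\|a'-a\|_2$, and

$$e(a'',\mu)=e(a',\mu')+Z_{\mathcal N}^T(a-a')_{\mathcal N}-(\mu-\mu').$$

It follows that $\Gamma(a'',\mu)\le2D+2\tau\|V-V'\|^2$.

By the definition of $\kappa_0$ and (13), both $\|\mu-\mu^*\|_2$ and $\sigma\|a''-a^*\|_2$ are at most $(\kappa_0+2)\sqrt{2\lambda_2\Gamma(a'',\mu)}$ near the solution. Hence $\|V(a'',\mu)-V^*\|^2\le4\tau\,\Gamma(a'',\mu)$, and

$$\|V-V^*\|^2\le16\tau D+(16\tau^2+2n/m)\|V-V'\|^2 .$$

This gives (ii). Lemma 1 now yields $N_2^{\rm loc}\le C(\tau+n/m)$. ∎

### A.4. Proof of Theorem 3

Let $\rho=\rho_2$, and take subgradients of $\phi,g,h$ in the usual inner product. The fixed points of Algorithm 3 are the points $(w+\mu/\rho,\ Zw-a/\rho_1)$ with $\mu\in\partial g(w)$, $-a\in\partial h(Zw)$ and $Z^Ta-\mu\in\partial\phi(w)$. Since $h$ is finite, their first components are exactly the fixed points of Algorithm 1.

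Take any state $S=u+\mu/\rho$ of Algorithm 1, where $\mu\in\partial g(u)$, and let $w$ be the result of its exact step. There is $-a\in\partial h(Zw)$ with

$$0\in\partial\phi(w)-Z^Ta+\mu+\rho(w-u).$$

From the state $(S,\ Zw-a/\rho_1)$, Algorithm 3 computes the same $w$, and its residual is $(w-u,0)$. Thus (12) for Algorithm 3 gives $\mathrm{dist}(S,\mathcal S)\le2N_3(\rho_1,\rho_2)\|R\|$ at every state of Algorithm 1. By (5), each iteration multiplies the squared distance by at most $1-1/(4N_3(\rho_1,\rho_2)^2)$. The bound follows because $\exp(-3/2)<1/4$.

For the example, take

$$\phi(w)=\tfrac\theta2w_2^2+\delta(w_3=\theta w_1),\qquad g(w)=\delta(w_3=0),\qquad h\equiv0,\qquad Z=(1,1,0).$$

The only fixed point of either algorithm is $0$. For every $\rho$, Algorithm 1 acts on the first and third coordinates by

$$(S_1,S_3)\mapsto(S_1-\theta S_3,\ \theta S_1+S_3)/(1+\theta^2).$$

This multiplies their norm by $(1+\theta^2)^{-1/2}$, so $N_1\ge\ln4/\ln(1+\theta^2)\ge\theta^{-2}$.

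Run Algorithm 3 with $\rho_1=\rho_2=1$. Its state is $(u_1,u_2,\mu_3,\xi)$, and $\xi=u_1+u_2$ after one iteration. From then on, the increments and the new values (marked $+$) satisfy

$$2\Delta u_1+\Delta u_2=-\theta\mu_3^+,\qquad\Delta u_1+2\Delta u_2=-\theta u_2^+,\qquad\Delta\mu_3=\theta u_1^+ .$$

So $(u_1,u_2,\mu_3)$ is multiplied by $(I+\theta B)^{-1}$, where

$$B=\frac13\begin{pmatrix}0&-1&2\\0&2&-1\\-3&0&0\end{pmatrix},\qquad3\det(\zeta I-B)=3\zeta^3-2\zeta^2+2\zeta-1 .$$

This cubic is strictly increasing on $\mathbb R$ and has its real root in $(0,2/3)$. Its roots sum to $2/3$, so the other two are complex conjugates with positive real part. The matrix $B$ is therefore diagonalizable, and it does not depend on $\theta$. Hence $\|(I+\theta B)^{-k}\|\le C(1+c\theta)^{-k}$, and $N_3\le C/\theta$. ∎

### A.5. Proof of Theorem 4

Let $z_j$ be the $j$th column of $Z$. The first ten columns each have law $N(\mathbf 1,I_n)$. The other $p'=p-10$, the noise columns, are independent $N(0,I_n)$.

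With probability at least $1-2\exp(-\tau^2/2)$, an $n\times k$ standard Gaussian matrix $Q$ satisfies $\big|\|Q^Ta\|_2-\sqrt k\big|\le\sqrt n+\tau$ for all unit $a$ [19]. A union bound gives, with probability $1-C/p$:

(a) $\sqrt p/2\le\sigma\le\|X\|\le C\sqrt p$;

(b) any $k$ columns of $Z$ form a matrix of squared norm at most $C(n+k\log p)$.

The sets $E=\{z:|z^Tv|>\tau,\ |z^Tv'|>\tau'\}$, with $v,v'\in\mathbb R^n$ and $\tau,\tau'\in\mathbb R$, form a class of VC dimension $O(n)$. Let $\#E$ count the noise columns in $E$, and let $\Pr(E)$ be its standard Gaussian measure. The relative deviation inequalities [20, Theorem 5.1] give, with probability $1-1/p$ and for all such $E$:

(c) $\frac12p'\Pr(E)-Cn\log p\le\#E\le2p'\Pr(E)+Cn\log p$.

Assume (a)–(c). Theorem 1 and (a) give $N_1\asymp N_3$. For the second assertion it suffices to show $\kappa_a\asymp s^{-1/2}$, since Theorem 1 then gives $1+\kappa_\mu\asymp N_3\asymp\sqrt{p/s}$.

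Fix an optimal $a^*$ and let $\gamma\sim N(0,1)$. The optimality conditions give $\lambda_2|w_j^*|=[|z_j^Ta^*|-\lambda_1]_+$. Put $t=\lambda_1/\|a^*\|_2$ and $q=\Pr(|\gamma|>t)$. For large $C_0$, (c) gives $s/4\le p'q\le4s$. The density of $\gamma^2$ also shows that

$$\Pr(\gamma^2>\tau+\tau')\le\exp(-\tau'/2)\Pr(\gamma^2>\tau)\qquad(\tau,\tau'\ge0). \tag{14}$$

*Upper bound.* Up to an affine term, $2\lambda_2\min_\mu\Gamma(a,\mu)$ equals $\sum_j[|z_j^Ta|-\lambda_1]_+^2$. Let $v=a-a^*$. Taylor's formula and the optimality of $a^*$ give

$$2\lambda_2\Gamma(a,\mu)\ge2\int_0^1(1-r)\sum_{j>10}(z_j^Tv)^2\,\mathbf 1\{|z_j^T(a^*+rv)|>\lambda_1\}\,dr .$$

Integrate the lower bound in (c) over the levels $(z^Tv)^2>\tau\|v\|_2^2$, for $0\le\tau\le2\log p$. By (14), the inner sum is at least half its Gaussian expectation minus $Cn\log^2p\,\|v\|_2^2$. With $\psi(a)=\mathbb E[\,\|a\|_2|\gamma|-\lambda_1]_+^2$, Taylor's formula then gives

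$$2\lambda_2\Gamma(a,\mu)\ge\frac{p'}2\big[\psi(a)-\psi(a^*)-\nabla\psi(a^*)^Tv\big]-Cn\log^2p\,\|v\|_2^2 .$$

Write $\psi(a)=\varphi(\|a\|_2^2)$. Gaussian integration by parts gives $\varphi'(x)=\Pr(\sqrt x|\gamma|>\lambda_1)$, which is increasing. The bracket is therefore at least $q\|v\|_2^2$. For large $C_0$ we obtain $2\lambda_2\Gamma\ge s\|v\|_2^2/16$. So $a^*$ is unique and $\kappa_a\le4/\sqrt s$.

*Lower bound.* Since the hinge loss is zero,

$$2\lambda_2\Gamma(0,0)=2\lambda_2\Phi^*=\sum_j[(z_j^Ta^*)^2-\lambda_1^2]_+ .$$

With $\gamma_j=z_j^Ta^*/\|a^*\|_2$, this gives $\kappa_a^{-2}\le\sum_j[\gamma_j^2-t^2]_+$.

By (c) and (14), at most $Cn\log p$ noise columns have $\gamma_j^2>2\log p$. By (b), these and the first ten columns contribute at most $Cn\log^2p$ to the sum. For the remaining columns, integrate the upper bound in (c) over the levels $t^2\le\tau\le2\log p$. By (14), they contribute at most $4p'q+Cn\log^2p$. Hence $\kappa_a^{-2}\le Cs$. ∎

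### A.6. Proof of Theorem 5

The optimality conditions hold at

$$w^*=\mu^*=(\tfrac12,\tfrac12),\qquad b^*=0,\qquad\xi^*=(1,1,2),\qquad a^*=(\tfrac12,\tfrac12,0).$$

On the feasible set, $\Lambda=a_3+\frac12\|\mu-\mu^*\|_1\ge\frac12\|\mu-\mu^*\|_2^2$. Thus $\kappa_\mu\le1$ and $N_1\le C$. The equations $\Lambda=0$, $e=0$ and $y^Ta=0$ determine the optimal pair. Also

$$\|Z^Ta\|_2^2=2(a_1+a_2+2a_3)^2+2t^2a_3^2,$$

so $\sigma\asymp1$, while $\|X\|\asymp L=\|x_3\|_2\asymp t$.

Let $N$ be the local halving time of Algorithm 2 or 3, with any penalties, and let $\varepsilon>0$ be small. Given $\tilde a$ with $y^T\tilde a=0$, put $w=w^*+Z^T\tilde a$, $W=(w,Zw)$ and $V'=V(a^*+\tilde a,\mu^*)$. Then $-V'\in\partial F(W)$ for both algorithms. We apply (11) twice.

First take $\tilde a=\varepsilon(-\frac32,-\frac12,1)$, so that $Zw=\xi^*+(0,0,2t^2\varepsilon)$. Then $V^*\in\partial G(W)$. With $U=W$ and $V=V^*$, inequality (11) gives $2t^2\varepsilon\sqrt{\rho_1}\le4N\varepsilon/\sqrt{\rho_1}$. Hence $N\ge\rho_1t^2/2$.

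Next take $\tilde a=\varepsilon(1,1,0)$, so that $Zw=\xi^*+\varepsilon(4,4,8)$. Then $V'\in\partial G(U)$ for $U=(w,\xi^*)$. With $V=V'$, inequality (11) gives $\varepsilon\sqrt{2/\rho_1}\le2N\varepsilon\sqrt{96\rho_1}$. Hence $N\ge1/(14\rho_1)$.

Multiplying the two bounds gives $N^2\ge t^2/28$, so $N\ge t/6$. ∎
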